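# The Price of Separating Estimation from Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** A cost forecast is often built once and then plugged into whichever optimization problem arises. End-to-end methods are instead trained for one problem, and they are widely considered necessary when models are misspecified or objectives are nonlinear. We determine the statistical price of using a shared forecast. Given any $K$ linear programs and any learning method for each, we construct one predictor whose regret on every program exceeds that of the tailored method by $O(\log K/(\sigma n))$, when objectives are perturbed by a random offset of scale $\sigma$. This requires no model specification and no noise condition. The bound is sharp, and we also find the sharp, slower price without perturbation. The $1/n$ rate extends to nonconvex Lipschitz objectives. Finally, under Gaussian offsets, minimax regret has the same order as minimax squared prediction error in every model, whereas integrated empirical risk minimization has regret of order $n^{-2/3}$, up to logarithms, on every nondegenerate instance.

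## 1. Introduction

Forecasts are usually made once and used many times. The same travel-time predictions, for instance, feed many routing problems with different destinations and tolls. Contextual linear optimization (CLO) models one such use. There are features $X\in\mathbb R^p$ and a cost vector $Y$ in the unit ball $\mathcal Y\subset\mathbb R^d$. Having seen $X=x$, we would like to solve

$$\min_{z\in\mathcal Z}\ (f^*(x)+b)^\top z,\qquad f^*(x)=\mathbb E[Y\mid X=x].$$

Here $\mathcal Z$ is a polytope on which $\|z\|\le B$, and the *offset* $b$ is the known part of the cost, such as tolls or prices. We write $z(y)$ for the lexicographically first vertex minimizing $y^\top z$.

A *task* is a pair $(\mathcal Z,\mu)$, where $\mu$ is the law of $b$. The offset has finite mean and is independent of everything else. The usual CLO problem has $\mu=\delta_0$. A *learner* maps $n$ independent draws of $(X,Y)$ to a policy $\hat\pi(x,b)\in\mathcal Z$. Its regret is

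$$\operatorname{Regret}(\hat\pi)=\mathbb E\Big[(f^*(X)+b)^\top\hat\pi(X,b)-\min_{z\in\mathcal Z}(f^*(X)+b)^\top z\Big],$$

averaged over the data, $X$, $b$ and any randomization.

An **end-to-end** learner knows the task and may be retrained for every $b$. The main example is induced empirical risk minimization (**IERM**), which minimizes empirical cost over the policies $z(f(x)+b)$ with $f$ in a class $\mathcal F$. An **estimate-then-optimize (ETO)** method commits to a predictor $\hat f$ before learning which task it will face, and then uses $z(\hat f(x)+b)$. We write $\operatorname{Regret}(\hat f)$ for the regret of this policy.

Hu et al. (2022) showed that least-squares ETO has regret $\tilde O(n^{-(1+\alpha)/2})$, against $\tilde O(n^{-(1+\alpha)/(2+\alpha)})$ for IERM. They assume $f^*\in\mathcal F$, a noise condition with exponent $\alpha$, and, for ETO, a pointwise recovery condition. Their comparison involves one competitor, and their lower bound concerns a larger model than the one in which they analyze ETO. They also name misspecification and nonlinear objectives as settings where end-to-end learning may be preferable. So the underlying question remains: how much must be lost by forecasting first?

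Their fast rates rest on the view that particular problems are not arbitrarily degenerate. We express this view by perturbing the objective slightly, as in smoothed analysis (Spielman and Teng 2004).

**Definition 1.** For $\sigma\in(0,1]$, the law of $b$ is *$\sigma$-diffuse* if, for all $u$, the laws of $b$ and $b+u$ are within total variation distance $\|u\|/\sigma$.

Examples are $\mathcal N(b_0,\sigma^2I)$ and the uniform law on a cube of side $\sigma\sqrt d$. This places no restriction on the distribution of $(X,Y)$. Our main result, Theorem 2, says:

> *On diffuse tasks, one predictor can match every end-to-end method, under every data distribution, up to an additive $O(1/n)$.*

With $K$ tasks and $n$ additional observations, the price of separation is as follows. Each entry has a matching lower bound.

| Tasks | Additional regret of the shared predictor |
|---|---|
| Arbitrary | $\sqrt{\log K/n}$ |
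| Noise exponent $\alpha$ (against twice the learner's regret) | $(\log K/n)^{\frac{1+\alpha}{2+\alpha}}$ |
| $\sigma$-diffuse | $\min\{\sqrt{\log K/n},\ \log K/(\sigma n)\}$ |

We then extend the fast rate to nonlinear objectives, show when ordinary regression suffices, and prove that IERM cannot match ETO in return.

### 1.1. Background and Relevant Literature

**Contextual optimization.** Elmachtoub and Grigas (2022) advocate end-to-end training for CLO. The analysis of Hu et al. (2022) builds on that of plug-in classifiers by Audibert and Tsybakov (2007). For smooth parametric problems, Elmachtoub et al. (2023) show that ETO is asymptotically better under correct specification and that the ranking can reverse otherwise. Ziliaskopoulos et al. (2026) show that regret is locally quadratic in prediction error when $f^*(X)$ has a regular density. Our main comparison is finite-sample, applies to every competitor, and needs no such regularity.

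**One forecast for many decisions.** Omniprediction and decision calibration share our goal (Gopalan et al. 2022, Zhao et al. 2021, Noarov et al. 2023). For linear programs, their worst-case additive errors are of order $n^{-1/2}$ or larger, which hides every fast rate. Faster rates are known for certain families of proper scoring rules (Luo et al. 2024, Okoroafor 2026).

The closest earlier result is due to Chernov and Vovk (2009); see also Chernov et al. (2010). One forecaster can match $K$ expert forecasters, each under the expert's own mixable proper loss, with cumulative regret $O(\log K)$. Theorem 2 has the same form. However, the cost of a linear program is not mixable, and end-to-end learners need not issue forecasts. We show that a perturbation supplies the needed curvature, even for nonconvex objectives, and that arbitrary policies can be reconciled by a convex program.

**Tools.** Smoothing by random offsets comes from Kalai and Vempala (2005) and Abernethy et al. (2014). Suggala and Netrapalli (2020) prove a related stability property for nonconvex losses. The function we minimize is, up to a constant, a weighted sum of the perturbed Fenchel–Young losses of Berthet et al. (2020). Our weights follow the Prod update (Cesa-Bianchi et al. 2007, Gaillard et al. 2014).

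### 1.2. A Simple Example

Let $\mathcal Z=[0,1]$ and $b\sim\operatorname{Unif}[-1,1]$. Suppose that at context $x$ a learner chooses $z=1$ for offsets in a set $A_x$, and $z=0$ otherwise. Replace $A_x$ by the leftmost interval of the same length. We act equally often, so the cost due to $Y$ is unchanged, whatever $f^*$ is. The cost due to $b$ can only fall. The new policy is ETO with $\hat f(x)=1-|A_x|$, and integration gives

$$\operatorname{Regret}(\hat f)=\tfrac14\,\mathbb E(\hat f(X)-f^*(X))^2.$$

This is essentially the probing reduction of Langford and Zadrozny (2005).

With several tasks, learners can contradict one another. One may decline to act at $b=-1/2$ while another acts at $b=1/2$. No forecast reproduces both decisions, so data must settle the conflict. The price of separation is the cost of doing so for all tasks at once.

## 2. Slow (Unperturbed) Rates

### 2.1. A Shared Predictor

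We are given tasks $(\mathcal Z_k,\mu_k)$ with radii $B_k$, for $k=1,\dots,K$. Each has a policy $\hat\pi_k$, trained by any method on $n$ observations. A task may be listed several times. We fix weights $w_k>0$ with $\sum_kw_k\le1$ and step sizes $0<\eta_k\le1/(8B_k)$. With $b\sim\mu_k$, define

$$v_k(y)=\mathbb E_b\min_{z\in\mathcal Z_k}(y+b)^\top z,\qquad r_k(x,y)=\mathbb E_b\big[(y+b)^\top\hat\pi_k(x,b)\big]-v_k(y).$$

Thus $r_k(x,y)$ is the regret that $\hat\pi_k$ would have at $x$ if $f^*(x)$ were $y$. It is nonnegative and convex in $y$. It is also differentiable when $\mu_k$ is diffuse (Lemma 1).

Take $m$ fresh observations $(X_t,Y_t)$ and set $W_{k,1}=w_k$. For $t=1,\dots,m$:

1. Predict the cost vector that best explains the learners' decisions:
$$\hat f_t(x)\in\arg\min_{y\in\mathcal Y}\sum_k\eta_kW_{k,t}\,r_k(x,y).$$
2. With $\hat y_t=\hat f_t(X_t)$, update
$$q_{k,t}=-(Y_t-\hat y_t)^\top\nabla_yr_k(X_t,\hat y_t),\qquad W_{k,t+1}=W_{k,t}(1+\eta_kq_{k,t}).$$

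Output $\hat f=\hat f_\tau$, where $\tau$ is uniform on $\{1,\dots,m\}$. We call this the *shared predictor*.

For tasks that are not diffuse we use a *dithered* version. Let $\xi\sim\mathcal N(0,I)$ and $\epsilon=1/(m\sqrt d)$. Replace $b$ by $b+\epsilon\xi$ in the definition of $v_k$ only, and output $\hat f_\tau+\epsilon\xi$ for an independent draw of $\xi$.

### 2.2. Slow Rates for ETO

The next assumption combines the noise and uniqueness conditions of Hu et al. (2022).

**Assumption 1 (Noise condition).** Let $\Delta(x)$ be the difference between the two smallest vertex costs under $f^*(x)$, which is zero in case of a tie. For all $\delta>0$, $\mathbb P(\Delta(X)\le\delta)\le(\gamma\delta/B)^\alpha$.

**Theorem 1.** Let $\ell_k=1+\log(1/w_k)$ and suppose $m\ge4\ell_k$. For every distribution of $(X,Y)$, the dithered predictor satisfies the following.

(a) If $\eta_k=\sqrt{\ell_k/m}/(4B_k)$, then
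$$\operatorname{Regret}_k(\hat f)\le\operatorname{Regret}_k(\hat\pi_k)+9B_k\sqrt{\ell_k/m}.$$

(b) If $\mu_k=\delta_0$, Assumption 1 holds for task $k$, and $\eta_k=(\ell_k/m)^{1/(2+\alpha)}/(96B_k)$, then
$$\operatorname{Regret}_k(\hat f)\le2\operatorname{Regret}_k(\hat\pi_k)+(146+\gamma^\alpha)B_k\,(\ell_k/m)^{\frac{1+\alpha}{2+\alpha}}.$$

For a fixed list, separation therefore never costs more than IERM's own regret bounds. It could still be too expensive against a faster competitor.

## 3. Fast (Perturbed) Rates

### 3.1. Fast Rates for ETO

**Theorem 2.** Suppose each $\mu_k$ is $\sigma_k$-diffuse, and take $\eta_k=\sigma_k/(16B_k)$. For every distribution of $(X,Y)$ and every $k$, the shared predictor satisfies

$$\operatorname{Regret}_k(\hat f)\le\operatorname{Regret}_k(\hat\pi_k)+\frac{16B_k\log(1/w_k)}{\sigma_k\,m}.$$

The leading constant is one. The remainder does not involve $p$, $d$, the number of vertices, or the complexity of the learners. The dependence on $w_k$ is logarithmic, so the list can include everything with a short description.

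**Corollary 1.** Fix $d$ and countably many learners, each accepting any polytope and offset. Fix a prefix-free code for triples consisting of one of these learners, a rational polytope, and a rational cube $U$ of side $h\le1$. There are predictors $\hat f_n$, using $2n$ observations, with the following property. For every distribution and every triple of code length $\ell\le n$, with $b\sim\operatorname{Unif}(U)$,

$$\operatorname{Regret}(\hat f_n)\le\operatorname{Regret}(\hat\pi_n)+\frac{12B\sqrt d\,\ell}{h\,n}.$$

If $\operatorname{Regret}(\hat\pi_n)=O(n^{-a})$ with $a\le1$, then at almost every fixed $b\in U$ the regret of $\hat f_n$ is $O(n^{-a}\log^2n)$ along $n=2,4,8,\dots$.

Thus, down to $1/n$, any rate that an end-to-end method attains on a neighborhood of problems, however small, is also attained there by one fixed forecasting method. Predictive accuracy need not be sacrificed either.

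**Proposition 1.** The list in Theorem 2 may also contain a $\mathcal Y$-valued regression estimate $\hat g$, trained on the first $n$ observations, with weight $w$. Then, in addition,
$$\mathbb E\|\hat f(X)-f^*(X)\|^2\le\mathbb E\|\hat g(X)-f^*(X)\|^2+16\log(1/w)/m.$$

We next show that Theorems 1 and 2, with $m=n$ and $w_k=1/K$, are sharp. This is so even against IERM over two functions, in a dimension far smaller than $\log K$.

**Theorem 3.** There are universal constants $c>0$ and $N_0$ such that, for every $N\ge N_0$, there are $K=2^N$ polytopes in dimension $d=O(\log N)$, with $B=2$, having the following properties.

(a) Let $n\ge30N$ and $0\le\sigma\le1/(128\sqrt d)$. There are a $\sigma$-diffuse law $\mu$ (with $\mu=\delta_0$ if $\sigma=0$) and a class $\mathcal F$ of two functions such that every predictor trained on $2n$ observations satisfies, for some distribution and some $k$,
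$$\operatorname{Regret}_k(\hat f)\ge2\operatorname{Regret}_k(\hat\pi^{\rm IERM}_{\mathcal F})+c\min\Big\{\sqrt{\frac Nn},\ \frac N{\sigma n}\Big\}.$$
Here IERM uses $n$ observations.

(b) Let $\alpha>0$, $n\ge32^{2+\alpha}N$ and $\mu=\delta_0$. The same holds with last term $c(N/n)^{\frac{1+\alpha}{2+\alpha}}$, for a distribution satisfying Assumption 1 with $\gamma=8$.

### 3.2. Fast Rates for Nonlinear Objectives

Now let $Y$ take values in any compact metric space. Task $k$ has a compact feasible set $\mathcal Z_k\subset\mathbb R^{d_k}$ of radius at most $B_k$, and cost $c_k(z;Y)+b^\top z$. We assume that $c_k$ is jointly continuous and 1-Lipschitz in $z$. Neither $c_k$ nor $\mathcal Z_k$ need be convex. Regret is again expected cost minus that of the optimal policy.

Here ETO forecasts a distribution $\hat p(x)$ for $Y$ and minimizes expected cost under it. Hu et al. (2022) suggested that the high dimension of this object might favor policy-based methods, and that a new noise condition might be needed. On diffuse tasks, neither is a statistical obstacle.

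**Theorem 4.** Suppose each $\mu_k$ is $\sigma_k$-diffuse. Given any trained policies $\hat\pi_k$ and $m$ fresh observations, there is one distributional forecast $\hat p$ such that, for every distribution and every $k$,

$$\operatorname{Regret}_k(\hat p)\le\operatorname{Regret}_k(\hat\pi_k)+\frac{52\,d_kB_k\log(1/w_k)}{\sigma_k\,m}.$$

The dimension of $Y$ does not appear. The forecast need not approximate the true conditional law in any respect that the tasks ignore.

### 3.3. Rates for Least Squares and IERM

We return to CLO. The shared predictor calls the end-to-end learners. For minimax rates under a fixed Gaussian offset, ordinary regression is enough. Let $Q$ be the orthogonal projection onto the span of $\mathcal Z-\mathcal Z$, and let $\operatorname{MSE}(\hat f)=\mathbb E\|Q(\hat f(X)-f^*(X))\|^2$.

**Theorem 5.** (a) On a $\sigma$-diffuse task, every predictor satisfies $\operatorname{Regret}(\hat f)\le(B/\sigma)\operatorname{MSE}(\hat f)$.

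(b) Let $\mu=\mathcal N(b_0,\sigma^2I)$. There is $c=c(\mathcal Z,\mu)>0$ such that any learner $\hat\pi$ can be converted, with no additional data, into a predictor satisfying $c\operatorname{MSE}(\hat f)\le\operatorname{Regret}(\hat\pi)$ for every distribution. Consequently, for every set $\mathcal P$ of distributions and every $n$,

$$c\,\inf_{\hat f}\sup_{\mathcal P}\operatorname{MSE}(\hat f)\ \le\ \inf_{\hat\pi}\sup_{\mathcal P}\operatorname{Regret}(\hat\pi)\ \le\ \frac B\sigma\inf_{\hat f}\sup_{\mathcal P}\operatorname{MSE}(\hat f).$$

Part (a) is the standard smoothing inequality, and part (b) is its converse. Together they show that any rate-optimal regression method is a rate-optimal decision method, and that all full-dimensional polytopes share the same minimax rate. Combined with the least-squares analysis of Hu et al. (2022), part (a) gives regret $\tilde O(1/n)$ for their well-specified, star-shaped classes, without their noise or recovery conditions.

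IERM does not achieve this rate.

**Theorem 6.** Let $\mu=\mathcal N(b_0,\sigma^2I)$. Let $\Pi$ be a class of vertex-valued policies with finite Natarajan dimension that contains $z(f^*(\cdot)+u)$ for every $u\in\mathbb R^d$. Suppose that:

- $\operatorname{Cov}(Y\mid X)\succeq\lambda I$ for some $\lambda>0$;
- for some edge $[z_0,z_1]$ of $\mathcal Z$, the law of $(z_1-z_0)^\top f^*(X)$ has a nonzero absolutely continuous part.

Let $\hat\pi(\cdot,b)$ minimize empirical cost over $\Pi$ at each $b$. Then, for instance-dependent $c,C>0$ and all large $n$,

$$\frac{c\,n^{-2/3}}{\log^2n}\le\operatorname{Regret}(\hat\pi)\le C\Big(\frac{\log n}n\Big)^{2/3}.$$

By Theorem 2 of Hu et al. (2022), the Natarajan dimension of the induced policies is at most the VC-linear-subgraph dimension of $\mathcal F$. So Theorem 6 covers IERM over any well-specified class for which that dimension is finite and the intercept is free. The mechanism is the cube-root phenomenon of Kim and Pollard (1990). The lower bound holds on each instance individually.

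## 4. Considerations for Sharing a Forecast

**Regret rates.** On perturbed tasks the comparison is asymmetric. ETO can always match IERM to within $O(1/n)$. IERM generally stays near $n^{-2/3}$ even when ETO attains $1/n$.

**Specification.** The optimal cost cancels from both sides of Theorem 2. Any best-in-class guarantee for a misspecified end-to-end method therefore passes to the shared predictor.

**Interpretability.** The shared predictor can be examined under other constraints, and Proposition 1 keeps it accurate. It generally lies outside $\mathcal F$, however. If the deployed model must be small, end-to-end training remains useful.

**Computation.** Each prediction solves a convex program in $d$ variables, whose gradient is an average of linear-programming solutions. The construction also needs the listed learners, averaged over offsets. Its cost is linear in $K$, so Corollary 1 is a statistical statement only. Theorem 5 avoids these calls, but its constant $c$ can be very small for small $\sigma$ or large $d$.

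**Perturbation.** The fast rate is an average over offsets. Theorem 3 shows that it cannot hold uniformly at a fixed offset, even under the noise condition.

## 5. Concluding Remarks

We determined how much regret can be saved by knowing the optimization problem at training time. For a fixed list of slightly perturbed problems, the saving is of order at most $1/n$, whether or not the model is correct and whether or not the objective is linear. The proofs of Theorems 2 and 4 hold for arbitrary data sequences, so they also give bounded cumulative excess cost online. We leave open the case of partial feedback, and whether exponentially large structured families of tasks can be served in polynomial time.

---

## Appendix A. Proofs

Policies are assumed jointly measurable, and minimizers are chosen measurably. We drop the index $k$ when a single task is considered.

### A.1. Supporting Lemmas

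**Lemma 1.** Let $\mathcal Z\subset\mathbb R^d$ be compact with radius at most $B$, let $g:\mathcal Z\to\mathbb R$ be continuous, and let $b$ be $\sigma$-diffuse. Let $z(u)$ attain $V(u)=\min_z\{g(z)+u^\top z\}$, and set $L=2B/\sigma$.

(i) The concave function $v(u)=\mathbb EV(u+b)$ has gradient $\mathbb Ez(u+b)$, and this gradient is $L$-Lipschitz.

(ii) If $\pi(b)\in\mathcal Z$ has mean suboptimality $r=\mathbb E[g(\pi(b))+b^\top\pi(b)-V(b)]$, then
$$\big(\mathbb E\|\pi(b)-z(b)\|\big)^2\le13\,dB\,r/\sigma.$$

*Proof.* (i) The vector $\mathbb Ez(u+b)$ is a supergradient of $v$ at $u$. For a unit vector $e$, the function $e^\top z(\cdot)$ takes values in $[-B,B]$. Definition 1 therefore gives
$$\|\mathbb Ez(u+b)-\mathbb Ez(u'+b)\|\le L\|u-u'\|.$$
A concave function with a continuous selection of supergradients is differentiable.

(ii) Bound one of $V(b+u)$ and $V(b-u)$ using $z(b)$, and the other using $\pi(b)$, in the better order. Taking expectations gives
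$$v(u)+v(-u)\le2v(0)+r-\mathbb E|u^\top(\pi(b)-z(b))|.$$
By (i), $2v(0)-v(u)-v(-u)\le L\|u\|^2$. Replacing $u$ by $tu$ and optimizing over $t>0$ yields
$$\mathbb E|u^\top(\pi(b)-z(b))|\le2\|u\|\sqrt{Lr}.$$
Average over $u\sim\mathcal N(0,I)$, using $\mathbb E|u^\top a|\ge0.79\|a\|$ and $\mathbb E\|u\|\le\sqrt d$, and square. ∎

**Lemma 2.** Let $r_{k,t}$ be convex functions on a convex set $\mathcal C$. Let $\hat y_t$ minimize $\sum_k\eta_kW_{k,t}r_{k,t}$ over $\mathcal C$, and let $y_t\in\mathcal C$ be arbitrary. Let $-q_{k,t}$ be the one-sided derivative of $r_{k,t}$ at $\hat y_t$ in direction $y_t-\hat y_t$. Suppose $|\eta_kq_{k,t}|\le1/2$, and update the weights as in Section 2.1. Then, for every $k$,

$$\sum_{t=1}^mq_{k,t}\le\frac{\log(1/w_k)}{\eta_k}+\eta_k\sum_{t=1}^mq_{k,t}^2.$$

*Proof.* Optimality of $\hat y_t$ gives $\sum_k\eta_kW_{k,t}q_{k,t}\le0$. Hence $\sum_kW_{k,t}$ is nonincreasing in $t$. All weights are positive, so $w_k\prod_t(1+\eta_kq_{k,t})\le1$. Take logarithms and use $\log(1+s)\ge s-s^2$ for $|s|\le1/2$. ∎

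### A.2. Rates for the Shared Predictor (Sections 2.2 and 3.1)

**Proof of Theorem 2.** Write $\bar\pi(x)=\mathbb E_b\hat\pi(x,b)$. By Lemma 1(i), $\nabla_yr(x,y)=\bar\pi(x)-\nabla v(y)$. Both terms lie in $\mathcal Z$, so $|q_t|\le4B$ and Lemma 2 applies.

The cost of acting on $\hat y_t$, averaged over $b$, is
$$\mathbb E_b[(Y_t+b)^\top z(\hat y_t+b)]=v(\hat y_t)+(Y_t-\hat y_t)^\top\nabla v(\hat y_t).$$
The corresponding cost of the learner is
$$v(\hat y_t)+r(X_t,\hat y_t)+(Y_t-\hat y_t)^\top\bar\pi(X_t).$$
The first minus the second is $e_t=q_t-r(X_t,\hat y_t)$. Lemma 2 gives

$$\sum_te_t\le\frac{\log(1/w)}\eta+\sum_t\big(\eta q_t^2-r(X_t,\hat y_t)\big).\tag{1}$$

The function $r(x,\cdot)$ is nonnegative on all of $\mathbb R^d$, and its gradient is $L$-Lipschitz. A gradient step with step size $1/L$ shows that $\|\nabla_yr\|^2\le2Lr$. Since $\|Y_t-\hat y_t\|\le2$,
$$q_t^2\le(16B/\sigma)\,r(X_t,\hat y_t).$$
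With $\eta=\sigma/(16B)$, the last sum in (1) is therefore nonpositive.

Finally, $(X_t,Y_t)$ is independent of $(\hat f_t,\hat\pi)$, so $\mathbb Ee_t=\operatorname{Regret}(\hat f_t)-\operatorname{Regret}(\hat\pi)$. Take expectations in (1) and divide by $m$. ∎

**Proof of Theorem 1.** The law of $b+\epsilon\xi$ is $\epsilon$-diffuse, so the modified $r$ is differentiable. It remains nonnegative, because adding the independent centered vector $\epsilon\xi$ does not change the learner's expected cost. Hence (1) holds with $\epsilon\xi$ included in the predictor's cost. Removing it changes that cost by at most $\epsilon B\sqrt d=B/m$. Writing $R'=\operatorname{Regret}(\hat f)$ and $R=\operatorname{Regret}(\hat\pi)$, we get

$$R'-R\le\frac\ell{\eta m}+\frac\eta m\sum_t\mathbb Eq_t^2+\frac Bm.\tag{2}$$

Part (a) follows from $q_t^2\le16B^2$.

For (b), let $s=(\ell/m)^{1/(2+\alpha)}$ and $z^*=z(f^*(x))$. Write any $z\in\mathcal Z$ as a mixture of vertices, with total weight $\theta$ on vertices other than $z^*$. Then $\|z-z^*\|^2\le4B^2\theta$ and $f^*(x)^\top(z-z^*)\ge\theta\Delta(x)$. Thus
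$$\|z-z^*\|^2\le4B^2\Big(\mathbb I\{\Delta(x)\le Bs\}+\frac{f^*(x)^\top(z-z^*)}{Bs}\Big).$$
Apply this to $\bar\pi(X_t)$ and to $\nabla v(\hat y_t)$, which is the dithered predictor's mean decision. Since $q_t^2\le8\|\bar\pi(X_t)-z^*\|^2+8\|\nabla v(\hat y_t)-z^*\|^2$,
$$\frac1m\sum_t\mathbb Eq_t^2\le32B^2\Big(2(\gamma s)^\alpha+\frac{R'+R}{Bs}\Big).$$
Substituting this and $\eta=s/(96B)$ into (2) gives
$$R'-R\le\tfrac13(R'+R)+(97+\tfrac23\gamma^\alpha)Bs^{1+\alpha}.$$
Rearranging proves (b). ∎

**Proof of Corollary 1.** List the finitely many triples with $\ell\le n$, and give each the weight $2^{-\ell}$. These weights sum to at most one by Kraft's inequality. Shifting a cube of side $h$ by $u$ changes its uniform law by at most $\|u\|_1/h$ in total variation. Apply Theorem 2 with $\sigma=h/\sqrt d$ and $m=n$.

For the last claim, let $R_n(b)$ be the regret of $\hat f_n$ at the fixed offset $b$. The series $\sum_{i\ge1}2^{ia}i^{-2}R_{2^i}(b)$ is integrable over $U$, so it is finite almost everywhere. ∎

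**Proof of Proposition 1.** Add the function $r(x,y)=\frac12\|y-\hat g(x)\|^2$ to the list, with $\eta=1/8$. Then $|q_t|\le4$ and $q_t^2\le8r(X_t,\hat y_t)$. Moreover,
$$q_t-r(X_t,\hat y_t)=\tfrac12\|Y_t-\hat y_t\|^2-\tfrac12\|Y_t-\hat g(X_t)\|^2.$$
Apply Lemma 2 and take expectations. The bounds for the other entries are unaffected. ∎

### A.3. The Lower Bound (Section 3.1)

**Proof of Theorem 3.**

*Tasks.* Choose unit vectors $u_0,\dots,u_N\in\mathbb R^{d-2}$ with pairwise inner products at most $1/2$. Hoeffding's inequality for normalized random sign vectors shows that $d=O(\log N)$ suffices. For $\omega\in\{\pm1\}^N$, let $\mathcal Z_\omega$ be the convex hull of
$$(u_0,0,0)\quad\text{and}\quad(u_j,s,s\omega_j),\qquad j=1,\dots,N,\quad s=\pm1.$$
We call the index of $u_j$ the *tag* of a vertex.

For $\sigma>0$, let $b$ have independent coordinates, each with density proportional to the central arch of $\cos^2(t/\sigma)$. This density is supported in $[-2\sigma,2\sigma]$ and has Fisher information $4/\sigma^2$. If $\rho$ is the joint density, a shift by $u$ changes the law by at most $\frac12\int|u^\top\nabla\rho|\le\|u\|/\sigma$, by Cauchy–Schwarz. So $b$ is $\sigma$-diffuse, and $\|b\|\le1/64$.

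Let $b',b''$ be the last two coordinates of $b$, and let $H(t)=\mathbb P(|b'+b''|\le t)$. The sum has a symmetric log-concave density, so $H$ is concave, and $H(4\sigma)=1$. Therefore
$$H(2t)\le2H(t),\qquad H(t)\ge\min\{1,t/(4\sigma)\}.$$
If $\sigma=0$, then $H\equiv1$.

*Distributions.* Choose $\kappa\le1$ and $\zeta\le1/32$ with $\kappa\zeta^2=N/(36n)$. Let $\mathbb P(X=j)=\kappa/N$ for $j=1,\dots,N$, and put the remaining mass at $0$. Given $X=0$, let $Y=(-u_0/2,0,0)$. For $\theta\in\{\pm1\}^N$, given $X=j\ge1$, let
$$Y=\tfrac12(-u_j,S,0),\qquad S\in\{\pm1\},\quad\mathbb ES=2\zeta\theta_j.$$
Let $\mathcal F=\{f_+,f_-\}$, where $f_\pm(j)=(-u_j/2,0,\pm\zeta)$ and $f_\pm(0)=f^*(0)$. We consider pairs $(\theta,\omega)$ with $\theta=\iota\omega$ for a sign $\iota$.

At context $j$, consider any of the cost vectors $f^*(j)+b$ and $f_\pm(j)+b$. Vertices with tag $j$ cost at most $-7/16$, and all others cost at least $-5/16$. For $j\ge1$, put $\beta_j=b'+\omega_jb''$. The part of the cost of $(u_j,s,s\omega_j)$ that depends on $s$ is $s(\zeta\theta_j+\beta_j)$, under both $f^*$ and $f_\iota$. So $f_\iota$ induces an optimal policy for every $b$. Set $A=\kappa\zeta H(\zeta/2)$.

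*Regret of IERM.* Its two policies can differ only if $|b'+b''|\le\zeta$ or $|b'-b''|\le\zeta$. This event has probability at most $4H(\zeta/2)$. Given $b$, the difference between their costs on one observation has second moment at most $4\kappa$.

IERM can choose the worse policy only if the sample mean of this difference errs by at least its expectation. Its regret given $b$ is therefore at most the mean absolute error, which is at most $2\sqrt{\kappa/n}=12\kappa\zeta/\sqrt N$. For every admissible pair, IERM thus has regret at most $48A/\sqrt N$.

*Regret of a predictor.* Draw $\theta$ and $\iota$ independently and uniformly, and set $\omega=\iota\theta$. Fix $j\ge1$. The pair $(b,\omega_j)$ is independent of $\theta$ and the data.

Let $\hat s$ be the sign of the tag-$j$ vertex preferred under $\hat f(j)+b$, using the lexicographic rule for ties. It depends on the task only through $(b,\omega_j)$. ETO chooses either that vertex or one with another tag, which truly costs more. On the event $|\beta_j|\le\zeta/2$, its regret at $j$ is therefore at least $\zeta\,\mathbb I\{\hat s=\theta_j\}$.

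The Kullback–Leibler divergence between the laws of the $2n$ observations before and after flipping $\theta_j$ is
$$\frac{2n\kappa}N\cdot2\zeta\log\frac{1+2\zeta}{1-2\zeta}\le\frac{18n\kappa\zeta^2}N=\frac12.$$
By Pinsker's inequality, $\mathbb P(\hat s=\theta_j\mid b,\omega_j)\ge1/4$. Summing over $j$ shows that the average regret is at least $A/4$. For $N\ge768^2$, some pair therefore satisfies
$$\operatorname{Regret}(\hat f)-2\operatorname{Regret}(\hat\pi^{\rm IERM}_{\mathcal F})\ge A/8.$$

*Parameters.* For (a), take $\kappa=1$ and $\zeta=\frac16\sqrt{N/n}$. Then $A\ge\min\{\zeta,\zeta^2/(8\sigma)\}$.

For (b), take $\zeta=(N/(36n))^{1/(2+\alpha)}$ and $\kappa=\zeta^\alpha$, so that $A=\zeta^{1+\alpha}$. We have $\Delta(j)=2\zeta$ for $j\ge1$ and $\Delta(0)\ge1/4$. Hence $\mathbb P(\Delta(X)\le\delta)\le(4\delta)^\alpha$, which is Assumption 1 with $B=2$ and $\gamma=8$. ∎

### A.4. Nonlinear Objectives (Section 3.2)

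**Proof of Theorem 4.** Let $\mathcal C$ be the weakly compact set of probability measures on the outcome space. Write $c(z;p)=\int c(z;y)\,p(dy)$, and let $z(p,b)$ minimize $c(z;p)+b^\top z$. The excess cost of acting on $p$, when the outcome is $y$, is

$$e(x,p,y)=\mathbb E_b\big[c(z(p,b);y)-c(\hat\pi(x,b);y)+b^\top(z(p,b)-\hat\pi(x,b))\big].$$

Set $r(x,p)=-\int e(x,p,y)\,p(dy)$. This is the learner's regret at $x$ if $Y\sim p$. It is nonnegative, convex and weakly continuous in $p$. Run the procedure of Section 2.1 on $\mathcal C$, with $y_t=\delta_{Y_t}$ and $q_t$ as in Lemma 2. Let $p_t$ be the forecast at $X_t$.

A diffuse law is absolutely continuous, being the total variation limit of its Gaussian convolutions. The optimal value is concave in $b$, hence differentiable almost everywhere, and every minimizer is a supergradient. So $z(p_t,b)$ is the unique minimizer for $\mu$-almost every $b$. Danskin's theorem and dominated convergence give
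$$q_t=e(X_t,p_t,Y_t)-\int e(X_t,p_t,y)\,p_t(dy).$$
The excess cost in round $t$ is thus again $q_t-r(X_t,p_t)$.

The term $b^\top(z-\hat\pi)$ cancels in $q_t$. The Lipschitz property gives
$$|q_t|\le2\,\mathbb E_b\|z(p_t,b)-\hat\pi(X_t,b)\|\le4B.$$
Lemma 1(ii), with $g=c(\cdot\,;p_t)$, then gives $q_t^2\le52\,dB\,r(X_t,p_t)/\sigma$. With $\eta=\sigma/(52dB)$, Lemma 2 bounds the cumulative excess cost by $\log(1/w)/\eta$. Conclude as in Theorem 2. ∎

### A.5. Least Squares and IERM (Section 3.3)

**Proof of Theorem 5.** (a) If $f^*(x)=y$, the regret of predicting $\hat y$ is
$$v(\hat y)+\nabla v(\hat y)^\top(y-\hat y)-v(y)\le(L/2)\|\hat y-y\|^2.$$
Replacing $\hat y$ by $y+Q(\hat y-y)$ changes no decision, which proves the claim.

(b) The function $v$ is a Gaussian convolution of $V(y)=\min_zy^\top z$, so it is smooth. Let $u$ be a unit vector in the range of $Q$. Along any line in direction $u$, the concave function $V$ has the distinct limiting slopes $\max_zu^\top z$ and $\min_zu^\top z$. Hence $-\partial_u^2V$ is a nonzero positive measure, and $-u^\top\nabla^2v(y)u>0$ for all $y$.

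Also, $(I-Q)\nabla v$ is constant because $\nabla v\in\mathcal Z$. By compactness, $-\nabla^2v\succeq2cQ$ on $\mathcal Y$ for some $c>0$.

Let $\hat f(x)$ minimize $r(x,\cdot)$ over $\mathcal Y$. First-order optimality and $r\ge0$ give
$$r(x,f^*(x))\ge c\|Q(\hat f(x)-f^*(x))\|^2.$$
The left side has expectation $\operatorname{Regret}(\hat\pi)$. The minimax inequalities follow from this and (a). ∎

For Theorem 6 we use an offset symmetrization bound of the kind developed by Liang et al. (2015). Below, $P$ and $P_n$ denote population and sample means.

**Lemma 3.** Let $\mathcal H$ be a class of functions bounded by one in absolute value, with at most $M$ restrictions to any $n$ points. For $0<a\le1$,
$$\mathbb E\sup_{h\in\mathcal H}\{(P-P_n)h-aPh^2\}\le\frac{9\log M}{2an}.$$

*Proof.* Put $\tilde h=h-ah^2/2$, so that $|\tilde h|\le3|h|/2$. The expression in braces equals $(P-P_n)\tilde h-\frac a2(P+P_n)h^2$. Symmetrization with a ghost sample and independent signs $\varepsilon_i$ bounds the expectation by
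$$\frac2n\,\mathbb E\sup_h\sum_i\big(\varepsilon_i\tilde h_i-\tfrac a2h_i^2\big).$$
Given the sample, each of the at most $M$ sums has exponential moment at most one at the parameter $4a/9$. The expected maximum is therefore at most $9\log M/(4a)$. ∎

**Proof of Theorem 6.** Write $\pi_b=z(f^*(\cdot)+b)$ and $R=\operatorname{Regret}(\hat\pi)$. Let $G\ge0$ be the empirical cost of $\pi_b$ minus that of $\hat\pi(\cdot,b)$.

Natarajan's lemma (Shalev-Shwartz and Ben-David 2014, Lemma 29.4) states that a class of dimension $\nu$ with $J$ labels has at most $n^\nu J^{2\nu}$ restrictions to $n$ points. Fix $t\in(0,1]$, and apply Lemma 3 to
$$h=\frac{(Y+b)^\top(\pi(X)-\pi_b(X))}{2B(1+\|b\|)},\qquad\pi\in\Pi,\qquad a=\frac t{1+\|b\|}.$$
Here $Ph^2\le\mathbb E_X\|\pi-\pi_b\|/(2B)$. Averaging over $b$, and then using Lemma 1(ii) and Jensen's inequality, gives

$$R+\mathbb EG\le t\,\mathbb E\|\hat\pi(X,b)-\pi_b(X)\|+\frac{C\log n}{tn}\le Ct\sqrt R+\frac{C\log n}{tn}.\tag{3}$$

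Taking $t=(\log n/n)^{1/3}$ proves the upper bound.

For the lower bound, we show that $\mathbb EG\ge c_1n^{-2/3}$ for large $n$. Let $e$ be the unit vector along $z_1-z_0$. Choose $y_0$ whose set of minimizers is the edge $[z_0,z_1]$, so that $e^\top y_0=0$. Scale $y_0$ so that no other vertex is optimal for any cost vector within distance $4$ of it.

For $\|b-y_0\|<2$ and $s\le1$, the policies $\pi_b$ and $\pi_{b+se}$ differ when $e^\top f^*(X)$ lies strictly between $-e^\top b-s$ and $-e^\top b$. They agree outside the corresponding closed interval. By Lebesgue's differentiation theorem, there is a set of offsets of positive $\mu$-measure on which their disagreement probability, divided by $s$, has a finite positive limit as $s\to0$.

Fix such an offset and take $s=n^{-1/3}$. The variables
$$D_i=(Y_i+b)^\top\big(\pi_b(X_i)-\pi_{b+se}(X_i)\big)$$
are independent and uniformly bounded, with mean $O(s^2)$. By the covariance assumption, their variance is $\Theta(s)$. Their average $\bar D$ therefore has mean $O(n^{-2/3})$ and standard deviation $\Theta(n^{-2/3})$. Since $ns\to\infty$, Lindeberg's theorem shows that $\bar D$ is asymptotically normal.

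Both policies belong to $\Pi$, so $G\ge\max\{\bar D,0\}$. It follows that $\liminf_nn^{2/3}\,\mathbb E[G\mid b]>0$ on this set of offsets. Fatou's lemma gives $\mathbb EG\ge c_1n^{-2/3}$ for large $n$.

Finally, take $t=(2C/c_1)n^{-1/3}\log n$ in (3). The last term of (3) is then $c_1n^{-2/3}/2$, so $\sqrt R\ge c_2n^{-1/3}/\log n$ for some $c_2>0$. ∎
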